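# Beyond Truncated Squeezing: An Airy Correction to the Entanglement Cost of Thermal Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finite entanglement, pure-loss and quantum-limited amplifier channels are best simulated by teleporting through truncated squeezed light. We show that thermal noise ends this optimality, and we determine by how much. We treat every thermal-loss and thermal amplifier channel that has nonzero noise and is not entanglement breaking, against adaptive tests of unrestricted energy. Below the entanglement cost, truncation still gives the exact strong converse exponent. At any fixed error, however, the optimal simulation of $n$ uses saves an amount of entanglement of order $n^{1/3}$. We prove matching upper and lower bounds on this saving. Its coefficient is an explicit function of the channel times a universal constant, defined by an extremal problem for the Airy transform. At a small rate $\delta$ above the cost, the optimal error exponent exceeds that of the truncation formula by $\Theta(\delta^{5/2})$.

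---

Two laboratories that share entanglement and a classical line can imitate a quantum channel. The number of ebits they need per use, for vanishing error, is the channel's *entanglement cost* [3,4]. Wilde found it for pure loss and quantum-limited amplification [4], and Gao and Adesso for every Gaussian channel [2].

Gao and Adesso then solved the two quantum-limited channels at every finite blocklength [1]. The best simulator with Schmidt rank $M$ keeps the $M$ most likely photon-number strings of a squeezed teleportation resource, and its fidelity is their total probability. They left the thermal-loss channel open.

There is a natural candidate for the answer. A thermal channel is also simulated exactly by teleportation through a two-mode squeezed vacuum [5,6], and that resource can be truncated in the same way. The entanglement needed for $n$ uses at fixed error would then have a linear term, a $\sqrt n$ term and an $O(\log n)$ remainder, as for pure loss.

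In this Letter we find how far this candidate is correct. It gives the right exponent below the cost (Theorem 1). At fixed error the optimum contains a negative term of order $n^{1/3}$, which we determine with a matching converse (Theorem 2). Just above the cost, the error is exponentially smaller than the candidate predicts (Theorem 3).

Second-order simulation costs were recently found for qubit channels with full-rank Choi states [7]. Terms of order $n^{1/3}$ are known in channel coding for "exotic" channels, whose dispersion vanishes [8]. Here the dispersion is positive and the term appears at every error level. We know of no earlier term of this kind in an entanglement cost.

*Thermal channels and their resource.*—Consider the loss channel of transmissivity $0<\eta<1$, or the amplifier of gain $1/\eta$, with a thermal environment of mean photon number $N$. We assume throughout that
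$$0<N<\frac{\eta}{1-\eta}.\tag{1}$$
The upper bound says that the channel is not entanglement breaking.

As in Ref. [1], $F_{n,M}$ is the largest squared fidelity with which $n$ uses can be simulated by local operations and classical communication (LOCC) and a maximally entangled state of rank $M$. The fidelity must hold for every adaptive test, with a quantum memory and no energy limit. The two channels turn out to have the same $F_{n,M}$.

The least squeezed exact resource has marginal $\tau_\theta=(1-\theta)\sum_j\theta^j|j\rangle\langle j|$, where
$$\beta=\sqrt\eta,\qquad \mu_0=\sqrt{\frac N{N+1}},\qquad \lambda=\frac{\beta-\mu_0}{1-\beta\mu_0},\qquad \theta=\lambda^2 .$$
Using natural logarithms, put $\bar n=\theta/(1-\theta)$, $v_0=\bar n(\bar n+1)$ and
$$h=-\log(1-\theta)-\bar n\log\theta,\qquad v=v_0\log^2\theta,\qquad b=\frac{\beta\theta}{4(1-\theta)(\beta-\lambda)(1-\beta\lambda)}.$$
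Thus $h$ and $v$ are the entropy and varentropy of $\tau_\theta$. The *truncation formula* is $\|\tau_\theta^{\otimes n}\|_{(M)}$, the sum of the $M$ largest eigenvalues. It equals $F_{n,M}$ when $N=0$ [1].

*Below the cost.*—Write $t_\alpha=1-1/\alpha$, and $S_\alpha$ for the Rényi entropy.

**Theorem 1 (Strong converse exponent).** *Under (1), for all $n,M$ and $1<\alpha\le\infty$,*
$$\|\tau_\theta^{\otimes n}\|_{(M)}\le F_{n,M}\le M^{t_\alpha}e^{-nt_\alpha S_\alpha(\tau_\theta)}.$$
*Hence for $M=\lfloor e^{n\mathcal R}\rfloor$ and $\mathcal R\ge0$, the quantity $-n^{-1}\log F_{n,M}$ tends to $\sup_{\alpha>1}t_\alpha[S_\alpha(\tau_\theta)-\mathcal R]$.*

This is the extension that the Rényi methods of Ref. [1] lead one to expect. The lower bound is not exact, however, even for one use and one ebit (see the End Matter).

*At the cost.*—Let $H$ be the indicator of $(0,\infty)$. Take a real function $f$ that vanishes on the negative axis and has $f-H\in L^2$, and form its Airy transform
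$$Q(y)=\int_0^\infty \mathrm{Ai}(u-y)f(u)\,du .$$
Call $Q$ *admissible* if $Q\ge0$, and define
$$J(Q)=\lim_{L\to\infty}\Big[L-\int_{-L}^\infty\big(\sqrt Q-1\big)^2dy\Big],\qquad c_*=\sup_{Q\ \text{admissible}}J(Q).\tag{2}$$
Let $M_\varepsilon(n)$ be the least $M$ with $F_{n,M}\ge1-\varepsilon$, and let $\Phi$ be the standard normal distribution function.

**Theorem 2 (Airy correction).** *The constant $c_*$ is finite and positive. Under (1), for every fixed $0<\varepsilon<1$,*
$$\log M_\varepsilon(n)=nh+\sqrt{nv}\,\Phi^{-1}(1-\varepsilon)-c_*\,|\log\theta|\,(bn)^{1/3}+o(n^{1/3}).$$
*Teleportation through the truncated squeezed resource obeys the same expansion with $c_*$ replaced by zero.*

The coefficient does not depend on $\varepsilon$. It diverges as $N\to0$, although the term is absent at $N=0$, so the limits of low noise and long blocks do not commute.

The saving has a simple origin. The simulation is governed by one observable, the total photon number $m$ of the noise modes that the resource injects. The Schmidt rank instead limits the photon number $j$ held by each party. These observables do not commute, and a cutoff in $j$ diffracts into an Airy fringe of width $n^{1/3}$ in $m$.

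For pure loss the target has $m=0$, and only one overlap matters. With thermal noise the target is a broad distribution, and the phases of the amplitudes in $m$ are invisible to the tester. The simulator can use these phases to flatten the fringe. Equation (2) asks how flat it can be made.

*Above the cost.*—For $M=\lfloor e^{n(h+\delta)}\rfloor$, the error $1-\|\tau_\theta^{\otimes n}\|_{(M)}$ decays with the source-coding exponent [10], which is $\delta^2/(2v)+O(\delta^3)$. The optimum is strictly better.

**Theorem 3 (Error exponent).** *Under (1), there are constants $c,C,\delta_0>0$, depending on the channel, with the following property. For $0<\delta<\delta_0$, $M=\lfloor e^{n(h+\delta)}\rfloor$ and all sufficiently large $n$,*
$$\frac{\delta^2}{2v}+c\,\delta^{5/2}\le-\frac1n\log(1-F_{n,M})\le\frac{\delta^2}{2v}+C\,\delta^{5/2}.$$

The converses in Theorems 2 and 3 rest on one inequality, which bounds the generating function of $m$ at complex arguments for every state of Schmidt rank $M$. Real arguments, which give Theorem 1, locate the edge of the distribution. Complex arguments also limit how sharp that edge can be. All proofs are in the Supplemental Material.

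*Discussion.*—The exact simulation formula of Ref. [1] does not extend to nonzero thermal noise. It keeps its strong converse exponent and its first two orders at fixed error. It misses the third order, and it misses the error exponent at every sufficiently small rate above the cost.

We have no closed form for $c_*$ or for $F_{n,M}$ at finite $n$, and the constants in Theorem 3 are not matched. The additive-noise channel and general multimode channels are not treated. Whether dilution of a finite-energy Gaussian state has a similar correction also remains open.

## End Matter

*A single ebit.*—Take $n=1$ and $M=2$. By Sec. SI, the amplitudes of the truncated resource in the variable $m$ have the sign of $1+\lambda[\beta-m(1-\eta)/\beta]$, which is negative for large $m$. The ideal amplitudes are all positive when $N>0$. The truncation formula is the squared overlap with signs, whereas Lemma S1 allows absolute values. Hence $F_{1,2}>1-\theta^2$ for every channel obeying (1).

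*Why the constant is positive.*—Take $f=H$, so that $Q_0(y)=\int_{-y}^\infty\mathrm{Ai}$. This function is positive. For $y\le0$ that is clear, and for $y>0$
$$Q_0(y)=\tfrac13+\tfrac13\int_0^{2y^{3/2}/3}(J_{1/3}+J_{-1/3}),$$
where the Bessel integrals $\int_0^xJ_\nu$ are positive for $\nu>-1$ [13].

With $P(x)=\int_{-\infty}^x\mathrm{Ai}=1-Q_0(-x)$, the Airy equation gives $(xP^2-2P\,\mathrm{Ai}'+\mathrm{Ai}^2)'=P^2$. The bracket tends to zero at $-\infty$ and is $x+o(1)$ at $+\infty$. Therefore
$$J(Q_0^2)=0,\qquad c_*\ge J(Q_0)=\int_{\mathbb R}\big[(Q_0-1)^2-(\sqrt{Q_0}-1)^2\big]dy>0,\tag{E1}$$
since $|Q_0-1|=(1+\sqrt{Q_0})\,|\sqrt{Q_0}-1|$.

---

# Supplemental Material

Section SI reduces the simulation problem to one photon count. Section SII proves the bound at complex arguments and Theorem 1. Sections SIII and SIV prove the two halves of Theorem 2, and Sec. SV proves Theorem 3. Constants $c,C>0$ may change from line to line.

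## SI. Reduction to one photon count

Alice and Bob hold $n$ pairs of modes $\hat a,\hat b$. For each pair define two commuting modes
$$\hat c=\frac{\hat b-\beta\hat a^\dagger}{\sqrt{1-\eta}},\qquad \hat d=\frac{\hat a-\beta\hat b^\dagger}{\sqrt{1-\eta}},$$
and let $N_c,N_d$ be their total photon numbers. Put $\Omega_m=\binom{n+m-1}{m}$. The total photon number of $n$ thermal environments has law $g(m)=\Omega_m(1-\mu_0^2)^n\mu_0^{2m}$.

Let $\mathrm{SN}_M$ be the closed convex hull of the pure states of Schmidt rank at most $M$. Let $\mathcal K_M$ be the cone of nonnegative multiples of the laws of $N_c$ in these states.

**Lemma S1.** *For both channels,*
$$1-F_{n,M}=\inf_{q\in\mathcal K_M}\sum_m\big(\sqrt{q(m)}-\sqrt{g(m)}\big)^2,$$
*and measures $q$ of mass at most one suffice.*

*Proof.* For a fixed law, the best multiple is its classical fidelity with $g$, and the sum is then one minus that fidelity.

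For achievability we compare environments, as in Ref. [9]. States in $\mathrm{SN}_M$ can be prepared by LOCC to any accuracy [14]. Teleportation with gain $\beta$ has output
$$\hat b+\beta(\hat a_{\rm in}-\hat a^\dagger)=\beta\hat a_{\rm in}+\sqrt{1-\eta}\,\hat c .$$
It is a loss channel whose environment is the state of the modes $\hat c$. Under every test, its fidelity is therefore at least the fidelity of that state with the thermal one. Averaging the resource over the local passive unitaries $\bar U\otimes U$, $U\in\mathrm U(n)$, makes that state a function of $N_c$ and preserves the law of $N_c$. The fidelity is then the classical one.

For the converse, probe each use with half of a two-mode squeezed vacuum, and let the reference play the role of $\hat a$. The simulated output lies in $\mathrm{SN}_M$, because LOCC cannot increase the Schmidt number. In the ideal output,
$$\hat c=\hat e+\beta(\hat a_{\rm in}-\hat a^\dagger)/\sqrt{1-\eta},$$
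where $\hat e$ is the environment. As the probe squeezing grows, the ideal law of $N_c$ tends to $g$ in total variation. Measuring $N_c$ gives the bound.

For the amplifier, teleportation with gain $1/\beta$ has output $(\hat a_{\rm in}-\sqrt{1-\eta}\,\hat d^\dagger)/\beta$. The same two arguments apply to $\hat d$, which is $\hat c$ with the parties exchanged. ∎

### Squeezed vectors and polynomials

For $|z|<1$ write
$$|z\rangle=e^{z\sum\hat a^\dagger\hat b^\dagger}|0\rangle=\sum_jz^j\sqrt{\Omega_j}\,|e_j\rangle,$$
where the $e_j$ are orthonormal and each party holds $j$ photons in $e_j$. Let $\Psi_z=(1-|z|^2)^{n/2}|z\rangle$ be the normalized vector. With $\mu(z)=(\beta-z)/(1-\beta z)$,
$$\hat a-z\hat b^\dagger=\tfrac{1-\beta z}{\sqrt{1-\eta}}\big(\hat d+\mu(z)\hat c^\dagger\big),\qquad \hat b-z\hat a^\dagger=\tfrac{1-\beta z}{\sqrt{1-\eta}}\big(\hat c+\mu(z)\hat d^\dagger\big).\tag{S1}$$
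Thus $|z\rangle$ is also a squeezed vacuum of $\hat c,\hat d$, with parameter $-\mu(z)$. On suitable orthonormal vectors with $N_c=N_d=m$, its amplitudes are $\sqrt{w(m)}\,\Gamma_m(z)$, where
$$w(m)=\Omega_m(1-\eta)^n\eta^m,\qquad \Gamma_m(z)=\frac{(1-z/\beta)^m}{(1-\beta z)^{n+m}}=\sum_jP_j(m)z^j .$$
Here $P_j$ is a real (Meixner) polynomial of degree exactly $j$. The vector $\sqrt{\Omega_j}\,e_j$ has amplitudes $\sqrt w\,P_j$, and $\Psi_\lambda$ has amplitudes $\sqrt g$. Moreover,
$$x^{N_c}|z\rangle=\Big(\frac{1-\beta z'}{1-\beta z}\Big)^n|z'\rangle\quad\text{when }\mu(z')=x\mu(z).\tag{S2}$$

Define the real number $k$ by
$$M=(1-\theta)^{-n}\theta^{-k}.$$
Every vector in the span of $\{e_j:j\le k\}$ has Schmidt rank at most $\sum_{j\le k}\Omega_j\le M$. A polynomial that is nonnegative on $\mathbb R$ is the squared modulus of a complex polynomial of half its degree. Hence
$$w\,\Pi\in\mathcal K_M\quad\text{for every polynomial }\Pi\ge0\text{ on }\mathbb R\text{ of degree at most }2\lfloor k\rfloor.\tag{S3}$$

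Finally, put
$$X=n\bar n-\sigma(m-nN),\qquad \sigma=\frac{\lambda(1-\eta)}{(\beta-\lambda)(1-\beta\lambda)}.$$
Under $g$, the variable $X$ is a sum of $n$ i.i.d. terms, with mean $n\bar n$ and variance $nv_0$. Direct differentiation gives, for small $\zeta$,
$$\log\frac{\Gamma_m(\lambda e^\zeta)}{\Gamma_m(\lambda)}=\zeta X-\tfrac43nb\,\zeta^3+O\big(|\zeta|^2|m-nN|+n|\zeta|^4\big).\tag{S4}$$
The second derivative vanishes at $m=nN$, which is why a cubic term leads.

## SII. A bound at complex arguments

For real $\zeta$, the next lemma can also be derived from the Schatten-norm theorem of Ref. [1]. Our argument at a regularized maximizer is in the tradition of Refs. [11,2]. The comparison of divided differences is modeled on that of Ref. [1], which builds on Ref. [12].

**Lemma S2.** *Fix $0<\ell<\beta$, and put*
$$z=\ell e^{-\zeta},\qquad z'=\ell e^{\zeta},\qquad x=\frac{\mu(z')}{\mu(z)},\qquad t=\frac{\operatorname{Re}\zeta}{\log(1/\ell)} .$$
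*Suppose that $\zeta>0$ and $z'<\beta$, or that $\operatorname{Re}\zeta>0$ and $|\zeta|$ is below a constant depending only on $\ell,\eta$. Then every $q\in\mathcal K_M$ of mass at most one satisfies*
$$\Big|\sum_mq(m)x^m\Big|\le\big[M(1-\ell^2)^n\big]^t\,\Big|\frac{1-\beta z'}{1-\beta z}\Big|^n .$$

*Proof.* In both cases $|x|<1$ and $0<t<1$. Put $p=2/(1+t)$, $r=|z|$ and $r'=|z'|$, so that $r^p=\ell^2$ and $r'=r^{p-1}$. Identify bipartite vectors with their coefficient operators $T$. Then $\hat a$ acts as $T\mapsto aT$ and $\hat b$ as $T\mapsto Ta^\dagger$.

*Regularization.* Let $V$ be the equal phase rotation of all modes that takes $|r\rangle$ to $|z\rangle$. It also takes $|z'\rangle$ to $|r'\rangle$. For $|x|<\xi<1$ set
$$G=V\,(x/\xi)^{N_c}\xi^{N_d}\,V .$$
This operator is compact and symmetric in the Fock basis, and vectors in its range have all photon-number moments finite.

For any one pair, let $\alpha_+=\hat a-r\hat b^\dagger$ and $\alpha_-=\hat b-r\hat a^\dagger$, and define $\alpha'_\pm$ likewise with $r'$. Equation (S1) gives $G\alpha_\pm=\gamma_\pm\alpha'_\pm G$, and hence $G^\dagger\alpha_\pm=\bar\gamma_\pm\alpha'_\pm G^\dagger$, where
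$$|\gamma_+|^{-1}=\xi\Big|\frac{1-\beta z'}{1-\beta z}\Big|,\qquad |\gamma_-|^{-1}=\xi^{-1}\Big|\frac{\beta-z'}{\beta-z}\Big| .$$

By compactness, $|\langle T_1,GT_2\rangle|$ attains a maximum $A>0$ over $\|T_1\|_p=\|T_2\|_p=1$. Choose phases so that the inner product equals $A$. For $T=\sum x_i|u_i\rangle\langle v_i|$ in singular form, let $S=\sum x_i^{p-1}|u_i\rangle\langle v_i|$. Equality in Hölder's inequality gives $GT_2=AS_1$ and $G^\dagger T_1=AS_2$. So the $S$'s have finite photon number, and since $x_i\le x_i^{p-1}$, so do the $T$'s.

*Second variation.* Put
$$h_p(s,s')=\frac{s^p-s'^p}{s^2-s'^2},\qquad f_p(s,s')=\frac{s^{p-1}-s'^{p-1}}{s-s'},\qquad \|Y\|_T^2=\sum_{i,l}h_p(x_i,x_l)|Y_{il}|^2 .$$
Entries are taken in the singular bases of $T$, completed and padded with zeros if necessary. We consider only $Y$ with $\langle S,Y\rangle=0$ and with no entries where $x_i=x_l=0$.

If $Y$ has finitely many entries, second-order perturbation theory shows that the average of $\|T+\epsilon e^{i\phi}Y\|_p^2$ over $\phi$ is $1+\epsilon^2\|Y\|_T^2+o(\epsilon^2)$. Newly created singular values are $O(\epsilon^2)$ and contribute only $O(\epsilon^{2p})$.

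Perturb both maximizers with the same $\epsilon e^{i\phi}$. The bilinear form becomes $A+\epsilon^2\langle Y_1,GY_2\rangle$, so maximality gives
$$|\langle Y_1,GY_2\rangle|\le\tfrac A2\big(\|Y_1\|_{T_1}^2+\|Y_2\|_{T_2}^2\big).\tag{S5}$$
Truncating, and correcting one diagonal entry to keep $\langle S,Y\rangle=0$, extends this to Hilbert–Schmidt $Y_1,Y_2$.

For each maximizer define
$$Y_\pm=\alpha_\pm T-\langle S,\alpha_\pm T\rangle T,\qquad W_\pm=\alpha'_\pm S-\langle T,\alpha'_\pm S\rangle S .$$
The intertwining relations give $GY_{2,\pm}=\gamma_\pm AW_{1,\pm}$ and $G^\dagger Y_{1,\pm}=\bar\gamma_\pm AW_{2,\pm}$. Inserting each in (S5) and adding,
$$\sum_{\nu=1,2}\operatorname{Re}\langle Y_{\nu,\pm},W_{\nu,\pm}\rangle\le|\gamma_\pm|^{-1}\sum_{\nu=1,2}\|Y_{\nu,\pm}\|_{T_\nu}^2 .\tag{S6}$$

*A reverse inequality.* Fix one maximizer. Let $\mathsf A,\mathsf B$ be the matrices of $a$ in the bases $u_i$ and $v_i$, centered so that $\sum x_i^p\mathsf A_{ii}=\sum x_i^p\mathsf B_{ii}=0$. Then
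$$U:=\begin{pmatrix}Y_{+,il}\\ \overline{Y_{-,li}}\end{pmatrix}=\begin{pmatrix}x_l&-rx_i\\-rx_i&x_l\end{pmatrix}\begin{pmatrix}\mathsf A_{il}\\ \mathsf B_{il}\end{pmatrix}.$$
The corresponding vector for $W$ is obtained by raising $x_l$ and $rx_i$ to the power $p-1$. It equals $K(x_l,rx_i)\,U$, where
$$K=\begin{pmatrix}h_p&f_p-h_p\\f_p-h_p&h_p\end{pmatrix}.$$
Since $0<f_p\le h_p$,
$$U^\dagger KU\ge h_p\,(|U_+|-|U_-|)^2+2f_p\,|U_+||U_-| .\tag{S7}$$

We claim that, for both $\varphi=h_p$ and $\varphi=f_p$,
$$\varphi(x_l,rx_i)\ge(1+ct)\,h_p(x_l,x_i)\,\varphi(1,r),\tag{S8}$$
with $c>0$ uniform for $r$ in compact subsets of $(0,1)$. Both functions are homogeneous of degree $p-2$, and
$$\varphi(1,s)\propto\int_0^1(1-u+us^e)^{(p-2)/e}du,$$
with $e=2$ for $h_p$ and $e=1$ for $f_p$. The derivative of $\log\varphi(1,s)$ in $\log s$ is therefore $p-2$ times a number in $(0,1)$. That number stays away from $0$ and $1$ for $s$ in compact subsets of $(0,\infty)$, uniformly in $p\in[1,2]$. Note also that $2-p\ge t$.

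Put $s=x_i/x_l$. For $s\le1$, both $\varphi(1,rs)/\varphi(1,r)$ and $1/h_p(1,s)$ are at least one. The first is at least $1+ct$ if $s\le1/2$, and the second if $s\ge1/2$. For $s\ge1$, argue likewise with $s^{2-p}\varphi(1,rs)/\varphi(1,r)$ and $1/h_p(1,1/s)$, splitting at $s=2$. This proves (S8), with $x_l=0$ included by continuity.

Next set
$$D_+=\frac{1-\beta r'}{1-\beta r},\qquad D_-=\frac{\beta-r'}{\beta-r}.$$
The matrix $K(1,r)-\operatorname{diag}(D_+,D_-)$ has nonpositive off-diagonal entries and annihilates the positive vector $(1-\beta r,\beta-r)$. It is therefore positive semidefinite. Combining this with (S7) and (S8), and summing over $i,l$,
$$\sum_\pm\operatorname{Re}\langle Y_\pm,W_\pm\rangle\ge(1+ct)\sum_\pm D_\pm\|Y_\pm\|_T^2 .\tag{S9}$$
In particular, the norms on the right are finite.

*The maximum.* At $\xi=1$ and real $\zeta$ we have $|\gamma_\pm|^{-1}=D_\pm$. For small complex $\zeta$, their logarithms differ by $\operatorname{Re}\psi_\pm(\zeta)-\psi_\pm(\operatorname{Re}\zeta)$, where $\psi_\pm$ are odd analytic functions with real coefficients. This difference is $O(t|\zeta|)$. In either case, $|\gamma_\pm|^{-1}<(1+ct)D_\pm$ for $\xi$ near one.

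Equations (S6) and (S9) now force $Y_\pm=0$ for every pair. Each maximizer is thus a joint eigenvector of all the $\alpha_\pm$, that is, a multiple of a displaced $|r\rangle$.

Displacements are local and preserve Schatten norms. The logarithm of $|\langle T_1,GT_2\rangle|$ is a quadratic polynomial in the displacements, even by parity and bounded above. It is therefore largest at zero. By (S2), $\langle r|r'\rangle=(1-\ell^2)^{-n}$ and $\|\,|r\rangle\|_p^2=(1-\ell^2)^{-n(1+t)}$,
$$A=(1-\ell^2)^{nt}\,\Big|\frac{1-\beta z'}{1-\beta z}\Big|^n .$$

A unit vector of Schmidt rank at most $M$ has $\|T\|_p^2\le M^t$, and $V$ is local. Letting $\xi\to1$ proves the lemma for such vectors. Convexity and continuity extend it to $\mathrm{SN}_M$. ∎

*Proof of Theorem 1.* The truncation of $\Psi_\lambda$ gives the lower bound. For the upper bound take $\ell=\lambda^\alpha$ and $z'=\lambda$, so that $z=\lambda^{2\alpha-1}$ and $t=t_\alpha$. By Cauchy–Schwarz, a law $q$ has fidelity with $g$ at most $(\sum gx^{-m})(\sum qx^m)$. The first factor is
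$$\Big[\frac{1-\mu_0^2}{1-\mu_0\mu(z)}\Big]^n=\Big[\frac{(1-\theta)(1-\beta z)}{(1-\theta^\alpha)(1-\beta\lambda)}\Big]^n .$$
With Lemma S2, the product is at most $M^{t_\alpha}[(1-\theta)(1-\theta^\alpha)^{-1/\alpha}]^n$, which is the claimed bound. The case $\alpha=\infty$ is a limit. The lower bound is known to have the stated exponent [1,10]. ∎

For the other converses take $\ell=\lambda$. The lemma then reads
$$\Big|\sum_m q(m)\,e^{-2k\zeta}\,\frac{\Gamma_m(\lambda e^\zeta)}{\Gamma_m(\lambda e^{-\zeta})}\Big|\le1 .$$
Change variable to $s=-\sigma^{-1}\log x=2\zeta+O(\zeta^3)$, an odd analytic function with real coefficients. Using (S4), we obtain a radius $\rho>0$, depending only on the channel, such that
$$\Big|e^{-\Theta(s)}\sum_mq(m)\,e^{s(X-k)}\Big|\le1\qquad(\operatorname{Re}s\ge0,\ |s|\le\rho).\tag{S10}$$
Here $\Theta=n\psi+(k-n\bar n)\psi_1$, where $\psi(s)=bs^3/3+O(s^5)$ and $\psi_1(s)=O(s^3)$ are fixed odd analytic functions with real coefficients. In particular, $\Theta$ is imaginary on the imaginary axis.

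## SIII. The converse at fixed error

In this section and the next, $k=n\bar n+z_n\sqrt{nv_0}$ with $z_n\to z\in\mathbb R$. Put
$$\Delta=(bn)^{1/3},\qquad y=\frac{k-X}\Delta,\qquad \omega_n=\frac{\Phi'(z)\Delta}{\sqrt{nv_0}}\asymp n^{-1/6}.$$
Let $\gamma_n$ and $\nu_n$ be the images of $g/\omega_n$ and $q/\omega_n$ under $y$. By the local limit theorem, $\gamma_n$ converges vaguely to Lebesgue measure and is uniformly bounded on unit intervals. Define
$$J_n=\gamma_n(-\infty,0)-\int\big(\sqrt{d\nu_n}-\sqrt{d\gamma_n}\big)^2 .$$
The Berry–Esseen theorem gives
$$\sum_m(\sqrt q-\sqrt g)^2=1-\Phi(z_n)-\omega_nJ_n+O(n^{-1/2}).\tag{S11}$$
We show that $\limsup J_n\le c_*$ for every sequence $q\in\mathcal K_M$ of mass at most one. We may assume that $J_n$ is bounded below.

Write $\hat f(\tau)=\int f(u)e^{-\tau u}du$ for $\tau\in i\mathbb R$. The Airy transform $\mathcal A$ of the Letter multiplies $\hat f$ by $e^{\tau^3/3}$. It is unitary on $L^2$ and invertible on tempered distributions. Also $\mathcal AH-H\in L^2$, because $(e^{\tau^3/3}-1)/\tau$ is square integrable.

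*Test functions.* By (S10), the function
$$\mathcal L_n(\tau)=e^{-\Theta(\tau/\Delta)}\int e^{-\tau y}d\nu_n$$
is bounded by $1/\omega_n$ on the right half-disk of radius $\rho\Delta$. For $\varphi\in C_c^\infty(-\infty,0)$, the function $\check\varphi(\tau)=\int\varphi(u)e^{\tau u}du$ decays faster than any power in the closed right half-plane.

Let $K$ be $\check\varphi(\tau)$ or $\check\varphi(\tau)/(1-\tau)$. Let $\chi$ be a smooth cutoff on the imaginary axis, equal to one near zero and supported in $|s|<\rho$. Put
$$Y_n(y)=\frac1{2\pi i}\int_{i\mathbb R}K(\tau)\,\chi(\tau/\Delta)\,e^{-\Theta(\tau/\Delta)-\tau y}\,d\tau .$$
The phase $\Theta(\tau/\Delta)$ and its derivatives converge to those of $\tau^3/3$, with uniform polynomial bounds. Hence $Y_n$ converges in the Schwartz topology.

Apply Cauchy's theorem to $K\mathcal L_n$ on the half-disk. The contributions from $|\tau|\ge c\Delta$ are $o(1)$, so
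$$\int Y_n\,d\nu_n=\begin{cases}o(1),&K=\check\varphi,\\ \check\varphi(1)\mathcal L_n(1)+o(1),&K=\check\varphi/(1-\tau).\end{cases}\tag{S12}$$

*Tightness.* The second case, with $\check\varphi(1)\ne0$, gives
$$\int e^{-y}d\nu_n\le C\int(1+y^2)^{-1}d\nu_n+o(1).$$
For a large fixed $y_0$, the part $y<-y_0$ of the right side can be absorbed into the left side, which is finite. Put $D_n=\int_{y\ge-y_0}(\sqrt{d\nu_n}-\sqrt{d\gamma_n})^2$. Since $\nu_n\le2\gamma_n+2(\sqrt{\nu_n}-\sqrt{\gamma_n})^2$, we obtain $\int e^{-y}d\nu_n\le C(1+D_n)$.

By Cauchy–Schwarz on $y<-L$, for every $L\ge0$,
$$J_n\le\gamma_n[-L,0)-\int_{y\ge-L}\big(\sqrt{d\nu_n}-\sqrt{d\gamma_n}\big)^2+Ce^{-L/2}\sqrt{1+D_n}.\tag{S13}$$
At $L=y_0$ this reads $J_n\le C+C\sqrt{1+D_n}-D_n$. So $J_n$ is bounded above by a constant independent of the sequence, and $D_n$ is bounded. The measures $\nu_n$ are consequently uniformly tempered.

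*The limit.* Pass to a subsequence that realizes $\limsup J_n$ and has a vague limit $\nu$. Extend $J$ to measures by writing the integral in (2) as $\int_{-L}^\infty(\sqrt{d\nu}-\sqrt{dy})^2$. The Hellinger distance on bounded open intervals is lower semicontinuous, so (S13) gives
$$\limsup J_n\le J(\nu).\tag{S14}$$
The first case of (S12) says that $\mathcal A^{-1}\nu$ vanishes on $(-\infty,0)$. The bounds above show that $\nu-H\,dy$ is a finite signed measure plus an $L^2$ function.

Let $\kappa$ be a smooth probability density supported in $[\epsilon,2\epsilon]$. Then $\kappa*\nu-H\in L^2$, so $\kappa*\nu$ is admissible. The functional $J$ is concave, and a translation by $a$ to the right lowers it by exactly $a$. Therefore
$$J(\nu)-2\epsilon\le J(\kappa*\nu)\le c_* .\tag{S15}$$
Letting $\epsilon\to0$ proves the converse.

## SIV. Resources that attain the bound

Let $\mathcal B$ be the transform that multiplies $\hat f$ by $e^{4\tau^3/3}$. Its kernel is $4^{-1/3}\mathrm{Ai}(4^{-1/3}(u-y))$. We will see that $\mathcal B$ acts on amplitudes, while $\mathcal A$ acts on their squares.

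A *profile* is a real smooth function $f$, supported in $(0,\infty)$, whose derivative has compact support. It is a *step* if it equals one for large $u$. Multiply the $e_j$ component of $\Psi_\lambda$ by $f_j=f((k-j)/\Delta)$. The resulting vector has amplitudes $\sqrt g\,R_f$, where
$$R_f=\frac{\sum_jf_j\lambda^jP_j(m)}{\Gamma_m(\lambda)} .$$
We regard $R_f$ as a function of the real variable $y$.

**Lemma S3.** *For every profile, $R_f-\mathcal Bf\to0$ locally uniformly on $\mathbb R$ and in $L^2(\gamma_n)$. If $f$ has compact support, $R_f$ and $yR_f$ are bounded in $L^2(\gamma_n)$.*

*Proof.* For imaginary $\tau$, put $W_\tau=e^{\tau k/\Delta}\,\Gamma_m(\lambda e^{-\tau/\Delta})/\Gamma_m(\lambda)$. Fourier inversion gives
$$R_f=\frac1{2\pi i}\int_{i\mathbb R}\widehat{f'}(\tau)\,\frac{W_\tau-1}\tau\,d\tau .$$
The same formula with $W^0_\tau=e^{\tau y+4\tau^3/3}$ gives $\mathcal Bf$. Both $W_\tau$ and $W_\tau^0$ have unit norm in $L^2(g)$, and we claim that
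$$\|W_\tau-W^0_\tau\|_{L^2(g)}\le Cn^{-1/6}(|\tau|^2+|\tau|^4).$$
For $|\tau|\le n^{1/12}$ this follows from (S4) and the bounded exponential moments of $(m-nN)/\sqrt n$. For larger $|\tau|$ it is trivial. Integrating gives an error $O(n^{-1/6})=o(\sqrt{\omega_n})$ in $L^2(g)$, as required.

For real $m$, we have
$$|W_\tau|^2=\frac{\vartheta^m(1-\vartheta)^n}{\mu_0^{2m}(1-\mu_0^2)^n},\qquad \vartheta=|\mu(\lambda e^{-\tau/\Delta})|^2 .$$
This is largest at $\vartheta=m/(n+m)$, so it is bounded uniformly in $\tau$ when $m-nN=O(\sqrt n)$. The same splitting of the integral then gives locally uniform convergence.

Each $e_j$ has weight $O(n^{-1/2})$ in $\Psi_\lambda$. So bounded coefficients $f_j$ on $O(\Delta)$ values of $j$ give a bounded norm in $L^2(\gamma_n)$. The generating function yields the recurrence
$$(1-\eta)mP_j=[n\eta+(1+\eta)j]P_j-\beta(j+1)P_{j+1}-\beta(n+j-1)P_{j-1}.$$
By this recurrence, multiplication by $y$ replaces $f_j$ with
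$$\frac{k-j}\Delta f_j-\frac{\sigma\beta}{(1-\eta)\Delta}\Big[\frac j\lambda(f_{j-1}-f_j)+\lambda(n+j)(f_{j+1}-f_j)\Big].$$
On the support, $j/\lambda$ and $\lambda(n+j)$ are $O(n)$ and differ by $O(\sqrt n)$. The bracket is thus $O(n/\Delta^2+\sqrt n/\Delta)=O(\Delta)$, and the new coefficients are bounded. ∎

**Lemma S4.** *For every admissible $Q$, there are everywhere positive functions*
$$\tilde Q=(\mathcal Bf_0)^2+\sum_{i=1}^I\epsilon_i(\mathcal Bf_i)^2,\qquad \epsilon_i=\pm1,$$
*with $f_0$ a step and the other $f_i$ compactly supported profiles, such that $J(\tilde Q)$ exceeds any given number below $J(Q)$.*

*Proof.* Write $f^\sharp=\mathcal A^{-1}[(\mathcal Bf)^2]$. For compactly supported $f$, the convolution theorem gives
$$\widehat{f^\sharp}(\tau)=\int e^{-4\tau p^2}\hat f(\tfrac\tau2+ip)\hat f(\tfrac\tau2-ip)\frac{dp}{2\pi}
=\iint\frac{f(u)f(u')}{\sqrt{16\pi\tau}}\,e^{-\frac{\tau(u+u')}2-\frac{(u-u')^2}{16\tau}}du\,du' .\tag{S16}$$
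The first form says that $f^\sharp(u)=\int\mathcal W_f(u-4p^2,p)\,dp$, where $\mathcal W_f$ is the Wigner function of $f$. So $f^\sharp$ is a Schwartz function that vanishes to the left of the support of $f$. For a step $f_0$, the support property follows by cutting $f_0$ off far to the right, and $f_0^\sharp-f_0^2$ is Schwartz.

Fix $\epsilon>0$. Let $\mathcal H$ be the Sobolev space of $L^2$ functions on $\mathbb R$ with derivative in $L^2$ that vanish below $\epsilon$. We claim that the $f^\sharp$ with $f\in C_c^\infty(\epsilon,\infty)$ span a dense subspace of $\mathcal H$.

Take $\varphi\in C_c^\infty(\epsilon,\infty)$, and let $f\ge0$ be an approximate identity supported just to the right of zero. Then $\varphi'*f^\sharp$ lies in the closed span. By (S16) and dominated convergence, so does the function with transform $\sqrt\tau\,\hat\varphi(\tau)$.

Multiplying transforms by $1+\tau$ identifies $\mathcal H$ with $e^{-\epsilon\tau}$ times the Hardy space of the right half-plane. The functions $(1+\tau)^2\hat\varphi$ are dense there. The function $\sqrt\tau/(1+\tau)$ is bounded and outer, so multiplication by it has dense range by Beurling's theorem [15]. This proves the claim.

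Now let $Q_\epsilon=\kappa*Q$, with $\kappa$ as in (S15), so that $J(Q_\epsilon)\ge J(Q)-2\epsilon$. Since $Q$ is nonnegative, real analytic and nonzero, $Q_\epsilon$ is everywhere positive. It tends to one at $+\infty$.

Choose a step $f_0$ supported in $(\epsilon,\infty)$. Then $\mathcal A^{-1}Q_\epsilon-f_0^\sharp\in\mathcal H$. The claim gives functions $Q^{(j)}$ of the required form with $\mathcal A^{-1}(Q^{(j)}-Q_\epsilon)\to0$ in $\mathcal H$. They converge uniformly, so they are eventually positive on $y\ge0$. On $y\le0$, Cauchy–Schwarz and the decay of $\mathrm{Ai}$ give
$$|Q^{(j)}-Q_\epsilon|\le o(1)\,e^{-\frac23(\epsilon-y)^{3/2}} .$$
A nonzero profile $f_*\ge0$ supported in $(0,\epsilon/2)$ has
$$(\mathcal Bf_*)^2\ge c\,(1+|y|)^{-1/2}e^{-\frac23(\epsilon/2-y)^{3/2}}\qquad(y\le0).$$
For every $a>0$, the function $Q^{(j)}+a(\mathcal Bf_*)^2$ is therefore positive on $\mathbb R$ once $j$ is large.

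Finally, $J$ is continuous on admissible functions under $L^2$ convergence. On $y\ge0$ this follows from $|\sqrt Q-1|\le|Q-1|$, and on $y<0$ from the uniform Airy decay. Let $j\to\infty$, then $a\to0$, then $\epsilon\to0$. ∎

### Proof of Theorem 2

The negative signs in Lemma S4 can be overcome at small cost. For $\tilde Q$ as there and $L$ large, put
$$Q_n=R_{f_0}^2+\sum_{i=1}^I\Big(\epsilon_i+\frac{y^2}{L^2}\Big)R_{f_i}^2 .$$
For real $|y|\ge L$ every term is nonnegative. On $[-L,L]$, Lemma S3 gives uniform convergence to a function that is at least $\tilde Q>0$. Hence $Q_n\ge0$ on $\mathbb R$ for large $n$.

The profiles vanish near zero, so $gQ_n$ is $w$ times a polynomial of degree at most $2\lfloor k\rfloor$. By (S3), $q=gQ_n$ belongs to $\mathcal K_M$.

Lemma S3 also gives $\int_{|y|>L}(Q_n-R_{f_0}^2)\,d\gamma_n\le C/L^2$. For this $q$,
$$J_n=\int_{y<0}(2\sqrt{Q_n}-Q_n)\,d\gamma_n-\int_{y\ge0}(\sqrt{Q_n}-1)^2d\gamma_n .$$
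On $y>L$, use $|\sqrt{Q_n}-1|\le|R_{f_0}-1|+(Q_n-R_{f_0}^2)^{1/2}$. On $y<-L$, the integrand is at least $-Q_n$. The function $\mathcal Bf_0-H$ decays rapidly at both ends, so these tails cost an amount that vanishes as $n\to\infty$ and then $L\to\infty$. In the same limit, the part on $[-L,L]$ tends to $J(\tilde Q)$.

Thus every value below $c_*$ is achievable. Section SIII bounded $J_n$ uniformly from above, so $c_*<\infty$, and $c_*>0$ by (E1). Lemma S1 and (S11) now give
$$F_{n,M}=\Phi(z_n)+\Phi'(z_n)\frac{c_*\Delta}{\sqrt{nv_0}}+o(n^{-1/6}).$$
This holds along every convergent sequence $z_n$, hence uniformly for bounded $z_n$. Since $F_{n,M}$ increases with $M$ and $\log M=nh+z_n\sqrt{nv}$, solving $F_{n,M}=1-\varepsilon$ gives the expansion.

### The truncated resource

Let $q$ be the law of $N_c$ in the unnormalized rank-$M$ truncation of $\Psi_\lambda$. By Stirling's formula its last shell has $j=k+O(\log n)$, and each shell has weight $O(n^{-1/2})$. The mass of $q$ is therefore $\Phi(z_n)+o(\omega_n)$, and $J_n\ge-o(1)$.

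The truncated vector is within $o(\sqrt{\omega_n})$ of the one with the sharp profile $H$. By the local limit theorem, $\|R_H-R_f\|_{L^2(\gamma_n)}\to\|H-f\|_2$ for every step $f$. Lemma S3 then gives $\nu_n\to(\mathcal BH)^2dy$. Since $\mathcal BH$ is a rescaling of $Q_0$, Eqs. (S14) and (E1) give $J_n\to0$.

The mass of $q$ is within $O(\omega_n)$ of its optimal value, so rescaling $q$ changes the error by only $O(\omega_n^2)$. The squeezed probes of Lemma S1 reveal the law of $N_c$ in the limit. This simulator therefore has fidelity $\Phi(z_n)+o(n^{-1/6})$, which completes the proof of Theorem 2. ∎

## SV. The error exponent

Put $d=\delta/|\log\theta|$, so that $k=n(\bar n+d)+o(1)$, and let
$$E_0=\frac{d^2}{2v_0}=\frac{\delta^2}{2v}.$$
We fix a small $d$ and let $n\to\infty$. The constants $c,C$ do not depend on $d$, while $C_d$ may.

### Converse

Take $q\in\mathcal K_M$ of mass at most one, and put $\varepsilon=\sum(\sqrt q-\sqrt g)^2$. We may assume $\varepsilon\le e^{-nE_0}$. Set $s_0=d/v_0$ and $U=e^{s_0(X-k)}$. Apply the maximum principle to
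$$(1+s/\sqrt d)^{-Knd^2}\,e^{-\Theta(s)}\sum_mq\,e^{s(X-k)}$$
on the region $\operatorname{Re}s\ge s_0$, $|s|\le\sqrt d$, where $K$ is a large constant.

On the arc, (S10) bounds its modulus by $2^{-Knd^2/2}\le e^{-nE_0}$. On the segment $s=s_0+i\xi$, we have $|\operatorname{Re}\Theta|\le Cnd(d^2+\xi^2)$, and the first factor has modulus at most $e^{-Knd\xi^2/4}$. The function is thus at most $e^{Cnd^3}\sum qU$ there. Evaluating at $s=2s_0$ gives
$$\sum qU^2\le e^{nA}\Big(\sum qU+e^{-nE_0}\Big),\qquad A=C_1d^{5/2},$$
for a constant $C_1>0$.

Now use $U\le\min(U,2e^{nA})+\tfrac12e^{-nA}U^2$ and $q\le2g+2(\sqrt q-\sqrt g)^2$. Since $\sum gU=e^{-nE_0+O(nd^3)}$,
$$\sum qU^2\le2e^{nA}\Big(2\sum gU+4e^{nA}\varepsilon+e^{-nE_0}\Big)\le e^{-nE_0+3nA}.$$
The event $U>e^{4nA}$ therefore has $q$-measure at most $e^{-nE_0-5nA}$. It is the event $X-k>4nA/s_0$, so by Cramér's theorem its $g$-measure is $e^{-n[E_0+4A+O(d^3)+o(1)]}$. The second measure dominates, and $\varepsilon\ge e^{-n(E_0+5A)}$ for large $n$. This is the upper bound in Theorem 3.

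### Construction

We cancel most of the tail of $\Psi_\lambda$ with other squeezed vectors that have the same law of $N_c$. We then repair the distortion by incoherent mixing. The *tail* of a vector is its squared norm on the $e_j$ with $j>k$.

By (S2), $e^{i\phi N_c}\Psi_\lambda$ equals $\Psi_{z(\phi)}$ up to a phase, where $z(\phi)=\mu(\mu_0e^{i\phi})$. Its mean photon number per mode is $\bar n+a(\phi)d$, with
$$a(\phi)\,d=\frac{2\beta\mu_0(1-\cos\phi)}{(1-\eta)(1-\mu_0^2)} .$$
Let $\theta_d$ be the thermal parameter with mean $\bar n+d$. Since $\Omega_j\le(1-\theta_d)^{-n}\theta_d^{-j}$, for $a(\phi)\le3/4$ the tail of $\Psi_{z(\phi)}$ is at most $C_de^{-nE(\phi)}$, where
$$E(\phi)=\log\frac{1-\theta_d}{1-|z(\phi)|^2}+(\bar n+d)\log\frac{\theta_d}{|z(\phi)|^2}=[1-a(\phi)]^2E_0+O(d^3).$$

*Cancelling the tail.* Let $I=\lfloor\gamma nd^{3/2}\rfloor$, with $\gamma>0$ a small constant. Choose $\phi_1,\dots,\phi_I$ equally spaced in the positive interval on which $1/2\le a(\phi)\le3/4$. This interval has length of order $\sqrt d$. Put $\phi_{-i}=-\phi_i$, and
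$$w_i=z(\phi_i)/\sqrt{\theta_d},\qquad w_0=\lambda/\sqrt{\theta_d}.$$
All the numbers $1-|w_i|^2$, including $i=0$, are of order $d$.

Let $B$ be the Blaschke product with the $2I$ zeros $w_i$, $i\ne0$. For $\mathsf F$ in the Hardy space of the disk, the residue theorem gives
$$\mathsf F(w_0)-\sum_{i\ne0}a_i\mathsf F(w_i)=\frac1{2\pi i}\oint_{|u|=1}\frac{\mathsf F(u)B(w_0)\,du}{B(u)(u-w_0)},\qquad a_i=\frac{B(w_0)}{B'(w_i)(w_0-w_i)} .$$
Taking the norm of this functional,
$$\sum_{l\ge0}\Big|w_0^l-\sum_{i\ne0}a_iw_i^l\Big|^2\le C_d\,|B(w_0)|^2 .\tag{S17}$$

The Blaschke factor with zero $w_l$ satisfies
$$|B_l(u)|^{-2}=1+\frac{(1-|u|^2)(1-|w_l|^2)}{|u-w_l|^2}.$$
Since $|w_0-w_l|^2\le Cd$, this gives $|B(w_0)|^2\le e^{-cdI}$. Since $|w_i-w_l|\ge c\sqrt d\,|i-l|/I$, it also gives
$$|a_i|\le C_d\prod_{l\ge1}\big(1+CdI^2/l^2\big)\le C_d\,e^{C\sqrt d\,I}.$$
Fix $\gamma$ so small that $|a_i|\le e^{nE_0/32}$ for large $n$.

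Choose $c_i$ so that, at $j=\lfloor k\rfloor+1$, the $e_j$ component of $c_ie^{i\phi_iN_c}\Psi_\lambda$ is $a_i$ times that of $\Psi_\lambda$. Then $c_{-i}=\bar c_i$ and
$$|c_i|\le C_d\,|a_i|\,e^{-n[E(0)-E(\phi_i)]/2}.$$
By (S17) and the bound on $\Omega_j$, the tail of $(1-\sum_{i\ne0}c_ie^{i\phi_iN_c})\Psi_\lambda$ is at most
$$C_d\,e^{-nE(0)-cdI}\le e^{-n(E_0+c'd^{5/2})}\tag{S18}$$
for a constant $c'>0$.

*Repairing the law.* For $1\le i\le I$ put $\chi_i(m)=\cos\frac12(\phi_im+\arg c_i)$, and
$$\chi(m)=\sum_{i=1}^I4|c_i|\chi_i(m)^2=\sum_{i\ne0}\big(|c_i|+c_ie^{i\phi_im}\big).$$
Consider the unnormalized mixture of the vectors
$$\mathsf v_0=[1-\chi(N_c)]\Psi_\lambda,\qquad \mathsf v_i=\sqrt{8|c_i|}\,\chi_i(N_c)\Psi_\lambda .$$
Its law is $g[(1-\chi)^2+2\chi]=g(1+\chi^2)$, so the distortion cancels to first order.

Project each vector onto $j\le k$. This produces a measure $q\in\mathcal K_M$. By the triangle inequality,
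$$\sum_m(\sqrt q-\sqrt g)^2\le2\|\chi\|_\infty^4+2\sum_{i=0}^I\operatorname{tail}(\mathsf v_i).$$

Write $a=a(\phi_i)\in[\frac12,\frac34]$, and measure decay exponents in units of $E_0$, up to errors $O(d)$.

- The coefficient $|c_i|$ has exponent at least $a-a^2/2-1/32\ge11/32$. So $\|\chi\|_\infty^4$ has exponent at least $11/8$.
- The tail of $\mathsf v_0$ is at most twice (S18), plus a term from $\sum|c_i|\Psi_\lambda$ with exponent at least $1+11/16$.
- The vector $\mathsf v_i$ contains only the half angles $\pm\phi_i/2$, for which $a(\phi_i/2)=a/4+O(d)$. Its tail has exponent at least
$$a-\frac{a^2}2-\frac1{32}+\Big(1-\frac a4\Big)^2=1+\frac a2-\frac{7a^2}{16}-\frac1{32}\ge1+\frac3{32}.$$

There are $O(n)$ terms, and for small $d$ all except (S18) are negligible. Lemma S1 gives $1-F_{n,M}\le e^{-n(E_0+cd^{5/2})}$ for large $n$, which completes the proof of Theorem 3. ∎
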